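# Affine Hulls for Non-Convex Mixed-Integer Quadratic Programs with Bounded Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Take the feasible solutions of a bounded, linearly constrained mixed-integer quadratic program, append all products of pairs of variables, and form the convex hull. Galli and Letchford determined the dimension of this hull when every variable is continuous. We determine the dimension and the affine hull for any number $p$ of integer variables among $n$. A quadratic equation is valid exactly when it holds on at most $2^p$ affine subspaces, one for each parity class of feasible solutions. We also prove a quantitative version for every modulus, with the best possible constant.

Combined with a recent algorithm for mixed-integer linear programming, this yields the affine hull in $2^{O(p)}$ times polynomial time. The exponent is optimal, up to a constant factor, under the Exponential Time Hypothesis. We also settle two questions of Galli and Letchford. Products of two affine functions describe the affine hull of every instance if and only if $p\le1$ or $n\le2$. Detecting a non-trivial equation of this kind is $\mathcal{NP}$-hard, even when the only integer variables are $O(\log n)$ binary ones.

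**Keywords:** mixed-integer nonlinear programming, global optimisation, polyhedral combinatorics, implicit equations

## 1 Introduction

Exact methods for non-convex *mixed-integer quadratic programs* (MIQPs) commonly work in an extended space, in which a variable $X_{ij}$ stands for the product $x_ix_j$. The strongest relaxation in that space is the convex hull of the feasible solutions. To decide which inequalities define facets of this hull, one first needs to know its dimension.

Theorem 1 of Galli & Letchford [13] states that, if all variables are continuous and the feasible polytope has dimension $k$, then the hull has dimension $k+\binom{k+1}{2}$. In the presence of integer variables, this number is only an upper bound. Galli and Letchford found several further families of equations. They asked whether these families describe the affine hull, and whether the conditions behind them can be checked in polynomial time.

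Here we extend their theorem to all bounded MIQPs. The idea is to split the feasible solutions into residue classes and to replace each class by its convex hull, which discards integrality. With modulus $m$, this enlarges the hull in the extended space by at most $1/(m-1)$ times its difference body. Modulus two therefore already determines the affine hull.

From this we obtain an exact dimension formula, a facet criterion for products of two affine functions, and an algorithm that is exponential only in the number of integer variables. The first question of [13] turns out to have a negative answer, except with at most one integer variable or at most two variables in total. The second has a negative answer unless $\mathcal P=\mathcal{NP}$.

Section 2 discusses earlier work. Section 3 contains the main structural results. Section 4 examines which equations are needed, Section 5 deals with complexity, and Section 6 lists some open problems.

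We consider MIQPs of the form $\min\{x^TQx+c\cdot x: x\in S\}$, where

$$P=\{x\in\mathbb R^n_+ : Ax\le b,\ x\le u\},\qquad S=\{x\in P: x_i\in\mathbb Z\ (i\in I)\}.$$

The data $A,b,u$ are integral and have encoding length $L$. We put $p=|I|$ and $P_I=\operatorname{conv}S$. Outside Section 5, we assume that $S\neq\emptyset$. We write "aff" and "lin" for affine and linear hull, and the empty set has dimension $-1$.

For $x\in\mathbb R^n$, let $\hat x=(1,x)$ and $M(x)=\hat x\hat x^T$. Thus a pair $(x,X)$ is viewed as a symmetric matrix of order $n+1$ with top-left entry 1. For $T\subseteq\mathbb R^n$, let $C(T)=\operatorname{conv}M(T)$. Our object of study is $C(P,I)=C(S)$.

A *quadratic* is a real polynomial of degree at most two. It can be written uniquely as $q(x)=\hat x^TH\hat x$ with $H$ symmetric. Let $E(T)$ be the vector space of quadratics that vanish on $T$. Its members, once linearised, are the implicit equations of $C(T)$. If we identify $q$ with $H$, then

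$$E(T)=\big(\operatorname{lin}M(T)\big)^\perp,\qquad \dim C(T)=\dim\operatorname{lin}M(T)-1. \tag{1}$$

Finally, for a subspace $V\subseteq\mathbb R^{n+1}$, let $\operatorname{Sym}(V)$ be the space of symmetric matrices whose columns lie in $V$. If $v_0,\dots,v_k$ is a basis of $V$, then the matrices $v_iv_j^T+v_jv_i^T$ with $i\le j$ form a basis of $\operatorname{Sym}(V)$, which therefore has dimension $\binom{k+2}{2}$. Also, $\operatorname{Sym}(V)\cap\operatorname{Sym}(V')=\operatorname{Sym}(V\cap V')$.

## 2 Literature Review

We go through the closest results, and the ideas that we borrow, roughly by date.

In 1976, McCormick [20] used product variables to build linear relaxations. Ten years later, Adams & Sherali [1] introduced the *Reformulation-Linearization Technique* (RLT), which multiplies linear constraints together and linearises the result.

In 1983, Lenstra [17] showed that *mixed-integer linear programs* (MILPs) are solvable in polynomial time when $p$ is fixed.

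In 1989, Rabinowitz [22] used congruent lattice points to find collinear lattice points in convex sets. The fact that two integer points of equal parity have an integral midpoint is classical. It also underlies the midpoint lemma of Lubin *et al.* [18].

In 1992, Erdahl [12] studied quadratics that are non-negative on $\mathbb Z^n$. This theory provides lattice polytopes whose lattice points lie on a unique quadric, which is an ellipsoid. The first non-trivial one has dimension six (see [11]). A negative answer to the first question of [13], for $n=p=6$, can be read off from that example. Section 4 finds the exact threshold.

In 1993, Vavasis [23] gave a polynomial-time algorithm for continuous quadratic programs over polytopes, with error at most $1-\Omega(1/n^2)$ times the range of the objective.

In 1995, Khachiyan [16] used a Vandermonde construction to show that detecting degenerate subsets of a point set is $\mathcal{NP}$-hard. Bentert *et al.* [4] prove the same for covering points by two hyperplanes, by a reduction from a partition problem. We use this construction in Subsection 5.2.

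In 2001, Impagliazzo *et al.* [15] studied the *Exponential Time Hypothesis* (ETH). It implies that 3-SAT has no $2^{o(\nu)}$-time algorithm, whether $\nu$ counts the variables or the variables and clauses together.

In 2002, Bomze & de Klerk [5] bounded the error made by minimising a quadratic over a regular grid in a simplex. Nesterov [21] gave a probabilistic analysis. Identity (3) below is the one behind those results.

In 2006, De Loera *et al.* [8] used Barvinok's generating functions to sum polynomials over the lattice points of a polytope of fixed dimension. Since $q\in E(S)$ exactly when $\sum_{x\in S}q(x)^2=0$, this gives $E(S)$ in polynomial time when $n=p$ is fixed.

In 2008, Awerbuch & Kleinberg [3] showed how to compute approximate *barycentric spanners* with a linear optimisation oracle. We use their exchange procedure, a version of which appears in [17].

In 2017, Cevallos *et al.* [6] approximated mixed-integer hulls by unions of slices. That result concerns linear functions, whereas our Theorem 1 concerns quadratics.

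In 2019, Galli & Letchford [13] proved the dimension formula quoted above. For the mixed-integer case, they listed the following members of $E(S)$:

- the linear equations valid for $P_I$, and their products with variables;
- $(v\cdot x-s_1)(v\cdot x-s_2)$, where $v$ is supported on $I$ and $v\cdot x\in\{s_1,s_2\}$ on $S$ (their Lemma 6);
- $(v^1\cdot x-s_1)(v^2\cdot x-s_2)$, where some factor vanishes at each point of $S$ (their Proposition 3).

We call the second kind *two-value equations*. All three kinds are *product equations*, by which we mean members of $E(S)$ of the form $\ell_1\ell_2$, with $\ell_1$ and $\ell_2$ affine and possibly constant.

In 2026, Ari & Hildebrand [2] showed that integer quadratic programs are solvable in polynomial time for fixed $n$. A mixed-integer version is quoted in [10, Proposition 6]. Repeated optimisation then gives $E(S)$ in polynomial time for fixed $n$. However, the optimisation problem is $\mathcal{NP}$-hard for $p=0$, and Herrmann [14] showed that it is W[1]-hard in the parameter $n$. So this route is unlikely to give the running time that we obtain. Del Pia [9] gave an approximation scheme for MIQPs in which $p$ and the number of negative eigenvalues of $Q$ are fixed.

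Also in 2026, Luo [19, Theorem 1.1] gave a deterministic algorithm that solves a rational MILP with $p$ integer variables and input length $L$ in $2^{O(p)}\operatorname{poly}(L)$ time. We use it as a black box, and only in Section 5. With Lenstra's algorithm in its place, the algorithms there remain polynomial for fixed $p$.

## 3 Convex Hulls from Residue Classes

Subsection 3.1 compares $C(P,I)$ with hulls of the continuous type. Subsections 3.2 and 3.3 treat the dimension and the facets.

### 3.1 Reduction to the continuous case

For a positive integer $m$ and a vector $r\in\{0,\dots,m-1\}^I$, define

$$S^m_r=\{x\in S: x_i\equiv r_i \ (\mathrm{mod}\ m)\ \ (i\in I)\},\qquad P^m_r=\operatorname{conv}S^m_r .$$

Each $S^m_r$ is a finite union of polytopes, so $P^m_r$ is a polytope, possibly empty. The set $C(P^m_r)$ is a hull of the continuous type, since every point of $P^m_r$ is lifted, fractional or not.

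**Theorem 1** *Write $C=C(P,I)$. For every integer $m\ge2$,*

$$C\ \subseteq\ \operatorname{conv}\bigcup_r C(P^m_r)\ \subseteq\ C+\frac1{m-1}\,(C-C). \tag{2}$$

*No constant smaller than $1/(m-1)$ is valid for all instances.*

**Proof.** The first inclusion holds because the classes cover $S$. The set on the right is convex, so it remains to show that it contains $M(x)$ for each $x\in P^m_r$.

Write $x$ as the mean of a finitely supported probability distribution on $S^m_r$. Draw $a^1,\dots,a^m$ independently from this distribution, and let $z$ be their average. Then $z\in P$ by convexity. For $i\in I$, the integer $mz_i$ is congruent to $mr_i$ modulo $m$, so $z_i$ is an integer. Hence $z\in S$, and the expectations $Y=\mathbb E\,M(z)$ and $Z=\mathbb E\,M(a^1)$ both lie in $C$.

The expansion of $\hat z\hat z^T$ has $m$ diagonal terms and $m(m-1)$ cross terms. By independence,

$$Y=\frac1m Z+\frac{m-1}{m}M(x). \tag{3}$$

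Thus $M(x)=Y+(Y-Z)/(m-1)$, which proves (2).

For the last claim, let all variables be integer and let $P=\{x\in[0,m]^n:\sum_ix_i=m\}$. Every vertex of $P$ lies in $S^m_0$, so $P^m_0=P$. The quadratic $\sum_ix_i^2$ lies between $m$ and $m^2$ on $S$, and equals $m^2/n$ at the centre of $P$. A valid constant $\gamma\ge0$ must therefore satisfy $m^2/n\ge m-\gamma(m^2-m)$. Letting $n\to\infty$ gives $\gamma\ge1/(m-1)$. □

### 3.2 The dimension

All three sets in (2) have the same affine hull. We may therefore take $m=2$, and we drop the superscript. For $r\in\{0,1\}^I$, define

$$F_r=\operatorname{aff}S_r,\qquad V_r=\operatorname{lin}\{\hat x:x\in S_r\}.$$

We call the $F_r$ the *parity flats*. For each non-empty class, choose points $a^0,\dots,a^{k_r}\in S_r$ that form an affine basis of $F_r$, and put

$$T_r=\big\{\tfrac12(a^i+a^j):0\le i\le j\le k_r\big\},\qquad T=\bigcup_rT_r. \tag{4}$$

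**Theorem 2** *A quadratic vanishes on $S$ if and only if it vanishes on every parity flat. Moreover, $T\subseteq S$ and*

$$\operatorname{lin}M(S)=\operatorname{lin}M(T)=\sum_{r\in\{0,1\}^I}\operatorname{Sym}(V_r). \tag{5}$$

*In particular, $C(P,I)$ and $C(T)$ have the same affine hull, and*

$$\dim C(P,I)=\dim\Big(\sum_{r\in\{0,1\}^I}\operatorname{Sym}(V_r)\Big)-1. \tag{6}$$

**Proof.** Two points of $S_r$ have their midpoint in $S$, so $T\subseteq S$. The vectors $\hat a^0,\dots,\hat a^{k_r}$ form a basis of $V_r$, and

$$\hat a^i(\hat a^j)^T+\hat a^j(\hat a^i)^T=4M\big(\tfrac12(a^i+a^j)\big)-M(a^i)-M(a^j). \tag{7}$$

Hence $\operatorname{Sym}(V_r)\subseteq\operatorname{lin}M(T_r)$. On the other hand, $M(x)\in\operatorname{Sym}(V_r)$ for every $x\in F_r$. Therefore

$$\sum_r\operatorname{Sym}(V_r)\subseteq\operatorname{lin}M(T)\subseteq\operatorname{lin}M(S)\subseteq\operatorname{lin}M\Big(\bigcup_rF_r\Big)\subseteq\sum_r\operatorname{Sym}(V_r).$$

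All of these spaces coincide, and the remaining claims follow from (1). □

When $I=\emptyset$, there is one class, namely $P$. Then (6) gives $\binom{k+2}{2}-1=k+\binom{k+1}{2}$ with $k=\dim P$, which is Theorem 1 of [13]. Two further cases have a closed form.

**Corollary 1** *Let $k=\dim P_I$ and $k_r=\dim F_r$.*

*(a) If $k_r=k$ for some $r$, then $\dim C(P,I)=k+\binom{k+1}{2}$.*

*(b) If $p=1$, then*

$$\dim C(P,I)=\binom{k_0+2}{2}+\binom{k_1+2}{2}-\binom{k_0+k_1-k+2}{2}-1.$$

**Proof.** The sum of the $V_r$ has dimension $k+1$. In (a), one of the $V_r$ therefore contains all the others. In (b), we have $\dim(V_0\cap V_1)=k_0+k_1-k+1$. In both cases, apply (6). □

**Example 1** *An instance in [13] has $S=\{(0,1),(1,0),(1,1),(2,1),(1,2),(3,1)\}$. One parity class is empty, two span the line $x_2=1$, and one spans the line $x_1=1$. So $E(S)$ consists exactly of the multiples of $(x_1-1)(x_2-1)$, and $\dim C(P,I)=4$.* □

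The first assertion of Theorem 2 extends to every degree.

**Proposition 1** *Let $d\ge1$. A polynomial of degree at most $d$ vanishes on $S$ if and only if it vanishes on $\operatorname{aff}S^d_r$ for every $r\in\{0,\dots,d-1\}^I$.*

**Proof.** Sufficiency is clear. Suppose that $f$ vanishes on $S$, and let $a^0,\dots,a^k\in S^d_r$ be an affine basis of $\operatorname{aff}S^d_r$. Put $g(t)=f\big(a^0+\sum_{j=1}^kt_j(a^j-a^0)/d\big)$, and let $\Delta=\{t\in\mathbb Z^k_+:\sum_jt_j\le d\}$.

For $t\in\Delta$, the argument of $f$ is an average of $d$ points of $S^d_r$. It therefore lies in $S$, and $g(t)=0$. Now write $g(t)=\sum_{\alpha\in\Delta}g_\alpha\prod_j\binom{t_j}{\alpha_j}$. If $\alpha$ were componentwise minimal with $g_\alpha\ne0$, we would have $g(\alpha)=g_\alpha\neq0$. So $g$ is the zero polynomial. □

### 3.3 Facets

No necessary and sufficient condition is given in [13] for an RLT inequality to define a facet of $C(P,I)$. Theorem 2 provides one for every valid inequality of the form $\ell_1\ell_2\ge0$. This covers the RLT inequalities, and also the psd inequalities $(v\cdot x-s)^2\ge0$ and their strengthened form $(v\cdot x-s)(v\cdot x-s-1)\ge0$.

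**Proposition 2** *Let $\ell_1,\ell_2$ be affine functions with $\ell_1\ell_2\ge0$ on $S$, and let $G$ be the corresponding face of $C(P,I)$. Put $V^j_r=\operatorname{lin}\{\hat x:x\in S_r,\ \ell_j(x)=0\}$ and*

$$U=\sum_r\big(\operatorname{Sym}(V^1_r)+\operatorname{Sym}(V^2_r)\big).$$

*Then $\dim G=\dim U-1$. Hence $G$ is a facet if and only if $U$ has codimension one in $\sum_r\operatorname{Sym}(V_r)$.*

**Proof.** We have $G=C(S'\cup S'')$, where $S'$ and $S''$ are the sets of mixed-integer points of $P\cap\{\ell_1=0\}$ and $P\cap\{\ell_2=0\}$. The proof of (5) uses only the convexity of $P$, so (5) applies to both sets. Thus $\operatorname{lin}M(S'\cup S'')=U$. □

**Corollary 2** *Let $k=\dim P_I\ge1$, and let $\ell_1\ell_2$ be non-negative but not identically zero on $S$. Suppose that, for $j=1,2$, the function $\ell_j$ vanishes at $k$ affinely independent points from a single parity class. If these two sets of points have different affine hulls, then $\ell_1\ell_2\ge0$ defines a facet.*

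**Proof.** The two sets give distinct $k$-dimensional subspaces of the $(k+1)$-dimensional space $\sum_rV_r$. Hence $\dim U\ge2\binom{k+1}{2}-\binom k2=\binom{k+2}{2}-1$. Since $G$ is a proper face,

$$\binom{k+2}{2}-2\le\dim G<\dim C(P,I)\le\binom{k+2}{2}-1.\qquad\square$$

## 4 Implicit Equations

The equations in [13] describe the affine hull exactly when the product equations span $E(S)$. We now find out when this happens. We will use the fact that, if $\ell_1\ell_2$ vanishes on an affine subspace, then so does one of the factors.

### 4.1 Product equations

We begin with an instance that has an implicit equation, but no non-zero product equation.

**Example 2** *Let $P^0\subseteq[0,2]^3$ be the convex hull of the three segments*

$$[(0,1,0),(2,1,0)],\qquad[(0,0,1),(2,2,1)],\qquad[(1,0,2),(1,2,2)].$$

*Let $x_1$ and $x_2$ be integer, let $x_3$ be either integer or continuous, and let $S^0$ be the feasible set.*

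*The six endpoints project to the six vertices of a hexagon in the $(x_1,x_2)$-plane. The only other lattice point of this hexagon is $(1,1)$. So every point of $S^0$ is an endpoint or has the form $(1,1,t)$. All such points satisfy*

$$x_3(x_1+x_2-2)-2(x_2-1)=0. \tag{8}$$

*Thus $X_{13}+X_{23}=2x_2+2x_3-2$ is an implicit equation.*

*Each segment contains three points of $S^0$, so every member of $E(S^0)$ vanishes on the three lines through the segments. These lines lie in different horizontal planes and have different directions, so they are pairwise skew. A non-zero product equation would place two of them in one plane, which is impossible.* □

**Theorem 3** *Fix $n$ and $I$. The product equations span $E(S)$ for every $P$ with $S\ne\emptyset$ if and only if $p\le1$ or $n\le2$.*

**Proof.** Suppose first that some basis of $\mathbb R^{n+1}$ contains a basis of each $V_r$, and let $\xi_0,\dots,\xi_n$ be the coordinates of $\hat x$ in that basis. A quadratic form in $\xi$ vanishes on a coordinate subspace only if each of its monomials does. By Theorem 2, $E(S)$ is then spanned by monomials $\xi_i\xi_j$, which are product equations. Such a basis exists for any two subspaces, which settles the case $p\le1$.

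Now let $n=p=2$. Suppose that some parity flat contains a line, or that three points of $S$ lie on a line. Then every member of $E(S)$ vanishes on that line, and is divisible by the affine function defining it. So every member is a product equation.

Otherwise, each class has at most one point, so $|S|\le4$, and no three points are collinear. If $|S|\le3$, the first paragraph applies. If $|S|=4$, choose coordinates $\xi$ in which the four vectors $\hat x$ are multiples of $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. Then

$$E(S)=\{\alpha\xi_0\xi_1+\beta\xi_0\xi_2+\gamma\xi_1\xi_2:\alpha+\beta+\gamma=0\},$$

which is spanned by $\xi_0(\xi_1-\xi_2)$ and $\xi_1(\xi_0-\xi_2)$.

Finally, let $n\ge3$ and $p\ge2$. Renumber the variables so that $1,2\in I$, and take $P=P^0\times[0,2]^{n-3}$. By (8), $E(S)\neq\{0\}$. By Example 2, any product equation becomes the zero polynomial when $(x_4,\dots,x_n)$ is fixed at a point of $\{0,1,2\}^{n-3}$. It has degree at most two in each variable, so it is itself the zero polynomial. □

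### 4.2 Equations of high rank

One might hope to complete the list in [13] by allowing sums of a few products. To rule this out, we first show that the directions of the parity flats can be prescribed freely.

**Lemma 1** *For each $r\in\{0,1\}^p$, let $W_r\subseteq\mathbb R^d$ be a linear subspace given by integral equations. One can construct, in polynomial time, an instance with $p$ binary variables $x$ and $d$ continuous variables $y$ whose parity flats are $\{r\}\times W_r$, up to a translation of $y$.*

**Proof.** Let $\delta_r(x)=\sum_{i:r_i=0}x_i+\sum_{i:r_i=1}(1-x_i)$. Start with the box $[0,1]^p\times[-1,1]^d$. For each $r$, and each given equation $\alpha\cdot y=0$ of $W_r$, add the constraints

$$-\|\alpha\|_1\,\delta_r(x)\le\alpha\cdot y\le\|\alpha\|_1\,\delta_r(x).$$

These enforce the equation when $x=r$, and are redundant at every other binary $x$. So $S_r=\{r\}\times(W_r\cap[-1,1]^d)$. Adding 1 to each $y_j$ puts the instance in standard form. □

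The translation affects neither products nor Hessians, and we ignore it below.

**Theorem 4** *For every $h\ge1$, there is an instance with $n=4h+2$ variables, two binary and the rest continuous, such that every spanning set of $E(S)$ contains a quadratic whose Hessian has rank at least $n-2$. That quadratic is not a sum of fewer than $(n-2)/2$ products of two affine functions.*

**Proof.** Denote the unit vectors of $\mathbb R^{2h}$ by $e_0,\dots,e_{h-1},f_0,\dots,f_{h-1}$, and put $e_i=f_i=0$ for $i\ge h$. Let $\sigma$ be the linear map with $\sigma e_i=e_{i+1}$ and $\sigma f_i=f_{i+1}$. Apply Lemma 1 with continuous variables $(y,w)\in\mathbb R^{2h}\times\mathbb R^{2h}$ and the four subspaces

$$\{w=0\},\qquad\{y=0\},\qquad\{w=y\},\qquad\{w=\sigma y\}.$$

Let $q\in E(S)$, and let $\omega$ be the sum of the terms of $q$ that have degree two in $(y,w)$. Since $q$ vanishes on each parity flat, $\omega$ vanishes on each of the four subspaces. The first two subspaces show that $\omega(y,w)$ is bilinear, and the third shows that it is skew-symmetric. Polarising the identity $\omega(y,\sigma y)=0$ then gives

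$$\omega(\sigma y,w)=\omega(y,\sigma w). \tag{9}$$

By (9), $\omega(e_i,e_j)=\omega(e_0,e_{i+j})=\omega(e_j,e_i)$, so $\omega(e_i,e_j)=0$ by skew-symmetry. Likewise $\omega(f_i,f_j)=0$. Also, $\omega(e_i,f_j)=\omega(e_0,f_{i+j})$, which is zero for $i+j\ge h$. The matrix $\big(\omega(e_i,f_j)\big)$ is therefore anti-triangular, and each anti-diagonal entry equals $\eta(q):=\omega(e_0,f_{h-1})$.

If $\eta(q)\ne0$, then the bilinear form $\omega$ is non-degenerate. The principal submatrix of the Hessian of $q$ indexed by $(y,w)$ then has rank $4h$.

The map $\eta$ is linear, so it remains to find one $q\in E(S)$ with $\eta(q)\ne0$. Take the skew-symmetric bilinear form with $\omega(e_i,f_j)=-\omega(f_j,e_i)=1$ for $i+j=h-1$, and with all other entries zero. It satisfies (9) on unit vectors, and hence everywhere. Thus $\omega(y,\sigma y)=\omega(\sigma y,y)=-\omega(y,\sigma y)$. So $q=\omega(y,w)$ vanishes on all four subspaces, and $\eta(q)=1$.

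The last claim holds because the Hessian of a product of two affine functions has rank at most two. □

## 5 Computational Complexity

We first compute the whole affine hull, and then consider the search for product equations.

### 5.1 Computing the affine hull

For a quadratic $q$ and a non-empty compact set $T$, let $\rho_T(q)=\max_Tq-\min_Tq$.

**Theorem 5** *There is a deterministic algorithm, running in $2^{O(p)}\operatorname{poly}(L)$ time, that either reports that $S=\emptyset$ or returns the following:*

*(a) the dimension of $C(P,I)$ and a basis of $E(S)$;*

*(b) a set $T\subseteq S$ of at most $2^p\binom{n+2}{2}$ points, with $E(T)=E(S)$, such that every quadratic $q$ satisfies*

$$\rho_S(q)\le12(n+1)^2\rho_T(q). \tag{10}$$

**Proof.** We treat each $r\in\{0,1\}^I$ in turn. After the substitution $x_i=r_i+2z_i$ for $i\in I$, optimising an affine function over $S_r$ is an MILP with $p$ integer variables. We solve such problems with the algorithm of [19], and we skip empty classes.

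Having found an optimal solution, we always fix its integer coordinates and replace it by an optimal vertex of the remaining linear program. The fixed values lie between $0$ and $u$. So every point that we generate has encoding length bounded by one polynomial in $L$, whatever the objective was.

*Step 1.* Start with one point $a^0\in S_r$. Given affinely independent points $a^0,\dots,a^k\in S_r$, compute $n-k$ equations for their affine hull, and minimise and maximise each left-hand side over $S_r$. If some equation is violated, add the violating point and repeat. After $O(n^2)$ MILPs, we have an affine basis $a^0,\dots,a^k$ of $F_r$.

*Step 2.* Choose a set $J$ of $k$ coordinates on which $F_r$ projects bijectively. Let $D$ be the absolute value of the determinant of the matrix with columns $(1,a^j_J)$. Each $x\in F_r$ satisfies $\hat x=\sum_j\lambda_j(x)\hat a^j$, where the $\lambda_j$ are affine functions of $x_J$ with coefficients of polynomial size.

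Minimise and maximise each $\lambda_j$ over $S_r$. If this gives a point $x$ with $|\lambda_j(x)|>2$, replace $a^j$ by $x$ and repeat. By Cramer's rule, each exchange more than doubles $D$. Since $D$ always comes from a non-singular rational matrix of polynomial encoding length, we have $2^{-\operatorname{poly}(L)}\le D\le2^{\operatorname{poly}(L)}$. So, after polynomially many exchanges, $|\lambda_j|\le2$ on $S_r$ for all $j$.

Now define $T$ by (4), using the final bases. We have solved $2^p\operatorname{poly}(L)$ MILPs, each of polynomial size. By Theorem 2, $E(T)=E(S)$, and Gaussian elimination on $M(T)$ yields (a).

To prove (10), put $\rho=\rho_T(q)$. After adding a constant to $q$, we may assume that $|q|\le\rho/2$ on $T$. Write $q(x)=\hat x^TH\hat x$. By (7),

$$\big|(\hat a^i)^TH\hat a^j\big|=\big|2q\big(\tfrac12(a^i+a^j)\big)-\tfrac12q(a^i)-\tfrac12q(a^j)\big|\le\tfrac32\rho .$$

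Hence every $x\in S_r$ satisfies $|q(x)|\le\tfrac32\rho\big(\sum_j|\lambda_j(x)|\big)^2\le6(n+1)^2\rho$. This holds for all $r$, and (10) follows. □

For rational $\ell_1$ and $\ell_2$, we can also run the algorithm on the polytopes $P\cap\{\ell_j=0\}$. So the facet criterion of Proposition 2 can be tested within the same time bound, with $L$ now including $\ell_1$ and $\ell_2$.

Part (b) also extends the guarantee of Vavasis [23] to the mixed-integer case. The guarantee is far weaker than that of [9], but it needs no assumption on $Q$.

**Corollary 3** *For any quadratic $q$, a minimiser $x^*$ of $q$ over $T$ satisfies*

$$q(x^*)-\min_Sq\le\Big(1-\frac1{12(n+1)^2}\Big)\rho_S(q).$$

**Proof.** We have $q(x^*)\le\max_Sq-\rho_T(q)$. Now apply (10). □

The exponential dependence on $p$ cannot be avoided under ETH.

**Proposition 3** *Consider pure-integer instances in which $P_I$ is full-dimensional. Testing whether a given two-value equation is valid is co-$\mathcal{NP}$-hard, and computing $\dim C(P,I)$ is $\mathcal{NP}$-hard. Under ETH, neither can be done in $2^{o(p)}\operatorname{poly}(L)$ time.*

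**Proof.** Given a 3-SAT formula, take binary variables $x_1,\dots,x_{n-1}$ for its truth values, and a further variable $x_n\in\{0,1,2\}$. For each clause, require the sum of the values of its literals to be at least $x_n-1$. Then $\{0,1\}^n\subseteq S$, and $S$ has a point with $x_n=2$ if and only if the formula is satisfiable. So $x_n(x_n-1)\in E(S)$ exactly when the formula is unsatisfiable.

No non-zero multilinear polynomial vanishes on $\{0,1\}^n$, so $E(\{0,1\}^n)$ is spanned by the $n$ quadratics $x_i^2-x_i$. Thus $\dim E(S)$ is $n$ if the formula is unsatisfiable, and $n-1$ otherwise. □

### 5.2 Finding product equations

Proposition 3 confirms the suspicion in [13] that the conditions of Lemma 6 and Proposition 3 of that paper are hard to check. By Theorem 5, any *given* equation can be checked in $2^{O(p)}\operatorname{poly}(L)$ time. When the equations have to be *found*, the two families behave differently.

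**Proposition 4** *In $2^{O(p)}\operatorname{poly}(L)$ time, one can list all two-value equations, up to scaling and up to adding a product of an affine function with a linear equation of $P_I$.*

**Proof.** If $v\cdot x$ is constant on $S$, the equation is itself such a product. Otherwise, it is a multiple of $\varphi(\varphi-1)$, where $\varphi$ is an affine function of the integer variables with $\varphi(S)=\{0,1\}$.

Choose at most $p+1$ points of $T$ whose projections on the integer coordinates form an affine basis for the projection of $S$. The values of $\varphi$ at these points determine $\varphi$ on $S$. For each of the at most $2^{p+1}$ assignments of 0-1 values, pick one interpolating $\varphi$ and test $\varphi(\varphi-1)$ on $T$. The choice does not matter: if $\varphi$ and $\psi$ agree on $S$, their equations differ by $(\varphi-\psi)(\varphi+\psi-1)$. □

For general product equations, the dependence on $p$ is doubly exponential under ETH. When all integer variables are binary, we call an equation *trivial* if it lies in the span of the quadratics $x_i^2-x_i$ with $i\in I$.

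**Theorem 6** *(a) A basis for the span of the product equations can be computed in $2^{O(2^p)}\operatorname{poly}(L)$ time.*

*(b) Consider instances in which all integer variables are binary and $2^p\le2n$. Deciding whether a non-trivial product equation exists is $\mathcal{NP}$-hard. Under ETH, it cannot be done in $2^{o(2^p)}\operatorname{poly}(L)$ time.*

**Proof.** (a) Compute the parity flats as in Theorem 5. By Theorem 2, $\ell_1\ell_2\in E(S)$ exactly when the flats can be split into two groups, possibly empty, with $\ell_j$ vanishing on group $j$. For each of the at most $2^{2^p}$ splits, compute a basis for the affine functions that vanish on each group, and form all products of one member of each basis. A maximal independent subset of all these products is the required basis.

(b) The problem PARTITION asks whether positive integers $w_1,\dots,w_\nu$ can be given signs so that they sum to zero. The standard reduction from 3-SAT via subset sum (see [7, Section 34.5]) produces a number of integers that is linear in the number of variables and clauses. So PARTITION is $\mathcal{NP}$-hard and, under ETH, cannot be solved in $2^{o(\nu)}$ times polynomial time.

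*Preparing the numbers.* Choose $h=2^{p-1}$ with $\nu+2\le h<2(\nu+2)$, and put $K=1+\sum_iw_i$. Append $h-\nu-1$ copies of $K$ and one copy of $(h-\nu-1)K$. A signed sum of the new numbers is a multiple of $K$, and it can be zero, so the answer is unchanged. We now have $h$ numbers.

Put $B=1+\sum_{i=1}^hw_i$ and $\tau=B\sum_{i=1}^h3^i$. The $2h$ integers $3^iB\pm w_i$ are distinct and sum to $2\tau$. Label them $t_r$, for $r\in\{0,1\}^p$.

Suppose that some of the $t_r$ sum to $\tau$. Their $\pm w_i$ terms have a total that is divisible by $B$ and smaller than $B$ in absolute value, so that total is zero. Uniqueness of ternary expansions then shows that exactly one number was taken for each $i$. Conversely, a zero signed sum gives $h$ of the $t_r$ with sum $\tau$. So the answer is "yes" if and only if some $h$ of the $t_r$ sum to $\tau$.

*The instance.* As in [4, 16], we use a Vandermonde-type curve, namely

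$$g(t)=(1,t,\dots,t^{h-2},\,t^h-\tau t^{h-1})\in\mathbb R^h .$$

For $\alpha\neq0$, the polynomial $\alpha\cdot g(t)$ is non-zero. Either it has degree at most $h-2$, or it has degree $h$ and its roots sum to $\tau$. Every polynomial of the second kind arises in this way. Hence, for any $h$ distinct numbers $t$, some $\alpha\ne0$ is orthogonal to all the vectors $g(t)$ if and only if the numbers sum to $\tau$.

Apply Lemma 1, with $W_r$ the line spanned by $g(t_r)$. The resulting instance has polynomial size, and $2^p=2h\le2n$.

*Correctness.* If $h$ of the $t_r$ sum to $\tau$, then so do the other $h$. The two halves give non-zero vectors $\alpha^1$ and $\alpha^2$, and $(\alpha^1\cdot y)(\alpha^2\cdot y)$ is a non-trivial product equation.

Conversely, let $\ell_1\ell_2$ be a non-trivial product equation, where $\ell_j=\beta_j(x)+\alpha^j\cdot y$ with $\beta_j$ affine. Neither factor is zero. A quadratic in $x$ alone that vanishes on $\{0,1\}^p$ is trivial, so we may assume that $\alpha^1\ne0$. For each $r$, some $\ell_j$ vanishes on $\{r\}\times W_r$, which means that $\beta_j(r)=0$ and $\alpha^j\cdot g(t_r)=0$.

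If $\alpha^2\ne0$, then one of $\alpha^1,\alpha^2$ is orthogonal to at least $h$ of the $2h$ vectors $g(t_r)$. If $\alpha^2=0$, then $\beta_2$ is a non-zero affine function, so it is non-zero on at least half of $\{0,1\}^p$. In that case, $\alpha^1$ is orthogonal to at least $h$ of the vectors. Either way, some $h$ of the $t_r$ sum to $\tau$. Since $2^p=O(\nu)$, both claims follow. □

On the instances in part (b), the algorithm of Theorem 5 runs in polynomial time. So, unless $\mathcal P=\mathcal{NP}$, finding all implicit equations can be strictly easier than finding a non-trivial one that factorises.

## 6 Conclusion

The dimension formula of [13] is the one-class case of a formula that holds for every bounded MIQP. The parity flats determine all implicit equations, including those that do not factorise, and they can be found by solving MILPs alone.

Two questions remain. The first concerns the hulls in [13] that arise from bit representation. Our results apply to polynomials in the bits if each bit is treated as an integer variable, but the running time is then exponential in the number of bits. We do not know whether it can be made exponential in $p$ alone. The second is whether the factor $12(n+1)^2$ in (10) can be reduced substantially within the same running time.
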